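# Honest Multivariate Random Forests Are Asymptotically Normal at Typical Points under Every Covariate Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Central limit theorems for general honest random forests assume that the covariates have a density bounded away from zero and infinity. We remove this assumption. Consider axis-aligned trees whose leaves have bounded size apart from ties, grown on subsamples of size $N^\beta$, $0<\beta<1$, with splits that use the covariates and possibly a separate training sample. For every data distribution with $2+\delta$ outcome moments and a nonsingular conditional covariance, the forest is asymptotically normal about its mean and the infinitesimal jackknife is consistent, outside a set of test points whose probability tends to zero. Under uniform moment and covariance bounds, the number of covariates may grow as $o(\log N)$. For a fixed distribution on the unit cube with a Lipschitz conditional mean, and regular random splits, the result also covers double-sample trees. For $\beta$ near one it then gives confidence intervals for the conditional mean and, away from ties in the selection sign, for treatment effect bounds. Two examples with chi-squared limits show that exceptional test points are unavoidable, and that the range of dimensions is the largest that permits all $\beta<1$.

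**Keywords:** Random forests, Hájek projection, Distribution-free inference, Partial identification.

**JEL classification:** C14, C31

## 1. Introduction

The characteristics along which treatment effects vary seldom have a joint density. Some are binary, some are counts, some are censored at zero, and some are functions of others. Random forests can be computed on all such data, but their general distribution theory does not cover them.

Nareklishvili (2022) uses multivariate forests to study treatment effect bounds. Her main result, Theorem 6.3, states that

$$\frac sN\operatorname{tr}\big(\mathbb V(\dot T)^{-1}\mathbb V(\widetilde T)\big)\to0,\tag{1.1}$$

where $\widetilde T$ is a tree grown on $s=N^\beta$ of the $N$ observations and $\dot T$ is its Hájek projection. Asymptotic normality of the forest is deduced from (1.1). Following Wager and Athey (2018), the argument requires a covariate density bounded above and below on a cube of fixed dimension. The covariates in the accompanying Head Start application are all discrete.

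This paper asks whether any condition on the covariate distribution is needed. At typical test points, none is.

Our first contribution is a finite-sample bound on the trace in (1.1) that does not depend on the covariate distribution (Theorem 6.5). It holds outside a set of test points of prescribed probability, for every axis-aligned rule that has small leaves and does not use the outcomes of the subsample. It requires a second moment and a conditional covariance bounded below. It requires no smoothness, no balance of the splits and no randomization of the splitting variable.

The second contribution is a central limit theorem, with consistent variance estimation, for the same rules at typical points (Theorem 6.6). It holds for every fixed distribution with $2+\delta$ outcome moments and an almost surely nonsingular conditional covariance. It is therefore a counterpart, for normality, of universal consistency in the sense of Stone (1977). Under uniform moment and covariance bounds it allows $o(\log N)$ covariates. For a fixed distribution on the cube, a Lipschitz mean and regular random splits extend it to double-sample trees and, for $\beta$ near one, remove the bias.

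Finally, we show that two restrictions cannot be dropped for the general class of rules. The exceptional set cannot be replaced by a fixed null set (Proposition 6.1). With a number of covariates proportional to $\log N$ and $\beta$ near one, normality can fail at every point (Proposition 6.2).

Throughout, the forest averages over all subsamples and each leaf reports a sample mean. We do not treat within-leaf quantiles, and we do not claim that our powers of $\log s$ are optimal.

## 2. Related Literature Review

### 2.1. Random Forests

The closest result is that of Wager and Athey (2018). They bound the variance of the Hájek projection from below by counting the potential nearest neighbors of Lin and Jeon (2006), and this count is where the density enters. Athey et al. (2019), Li (2020), Nareklishvili (2022) and Näf et al. (2023) build on that bound. The trace criterion (1.1) appears in Li (2020). Peng et al. (2022) and Ritzwoller and Syrgkanis (2026) give Gaussian approximations for U-statistics of large order, with errors that depend on the variance of the projection. We take from this literature the reduction to the projection, the use of honesty to isolate its noise term, and the principle that a dominant projection makes the infinitesimal jackknife consistent.

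Some other designs have been treated. Khosravi et al. (2019) study subsampled nearest neighbors under an intrinsic dimension condition. Syrgkanis and Zampetakis (2020) consider sparse models with binary covariates, and Bladt and Lemvig (2026) consider covariates with finitely many values. Shi et al. (2024) treat non-subsampled forests at almost every point, under Poisson sampling from an almost everywhere continuous density. To our knowledge, no earlier central limit theorem covers arbitrary honest splitting rules together with arbitrary covariate distributions.

### 2.2. Geometry of Partitions

Our geometric lemma is closely related to the selection lemmas of Chazelle et al. (1994), who add a few points to a configuration in order to destroy most of its empty boxes or spheres. We prove a version for measures by the multidimensional divide-and-conquer recursion of Bentley (1980). Counting data-dependent partitions follows Lugosi and Nobel (1996). Averaging side lengths over cells is the device used for median trees in Devroye et al. (1996, Chapter 20).

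## 3. Illustrative Example

Let $X$ be uniform on the union of the two segments

$$\{(u,1-u):0\le u\le1\}\quad\text{and}\quad\{(2+u,3-u):0\le u\le1\}.$$

Take a test point on the lower segment and any sample point on the upper one. The rectangle they span contains no other point of the support, so a tree can pair them in a leaf. The test point has about $s/2$ potential nearest neighbors, compared with order $\log s$ under a uniform density. The usual count is of no help.

However, all these rectangles contain the point $(3/2,3/2)$. Leaves are disjoint, so at most one leaf of a given tree joins the two segments. A tree can behave badly at any chosen test point, but not at many test points at once. We show below that every distribution has a small set of points that plays the role of $(3/2,3/2)$.

## 4. Problem Formulation and the Setup

### 4.1. Conditional Means

The observations $A_i=(X_i,Y_i)\in\mathbb R^p\times\mathbb R^M$, $i=1,\dots,N$, are i.i.d. with $\mathbb E|Y|^2<\infty$. Let $P$ be the law of $X$, and put

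$$\mu(x)=\mathbb E(Y\mid X=x),\qquad\Omega(x)=\mathbb V(Y\mid X=x).$$

Here $|\cdot|$ is the Euclidean norm and $\mathbb V$ is the covariance matrix. We write $\succeq$ for the positive semidefinite order and $C$ for absolute constants. A *box* is a product of intervals of any type.

### 4.2. Treatment Effect Bounds

Let $D$ be a binary treatment and $O$ a response with known range $[y_L,y_U]$. Take $Y=(D,\,DO,\,(1-D)O)$, write $\mu=(e,m_1,m_0)$, and let $\Delta=m_1/e-m_0/(1-e)$. Nareklishvili (2022, Proposition 4.1) combines the bounds of Manski (1990) and Manski and Pepper (2000) with the assumption that selection has the sign of $\Delta(x)$. The resulting bounds on the conditional treatment effect are

$$(\theta^L,\theta^U)=\begin{cases}\big(\Delta,\ m_1-m_0+y_U(1-e)-y_Le\big),&\Delta<0,\\ \big(m_1-m_0+y_L(1-e)-y_Ue,\ \Delta\big),&\Delta\ge0.\end{cases}\tag{4.1}$$

We abbreviate this as $\theta^B(x)=g^B(\mu(x))$ for $B\in\{L,U\}$.

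## 5. Methodology

A tree receives $s$ observations and independent auxiliary randomness $\xi$. Part of $\xi$ is a uniformly random set $\mathcal I\subseteq\{1,\dots,s\}$ of fixed size $n\ge2$, where $s/2\le n\le s$. The $X_i$ with $i\in\mathcal I$, counted with multiplicity, are the *estimation points*.

The tree partitions $\mathbb R^p$ recursively by cuts $x_j\le c$ or $x_j<c$. Let $\ell(x)$ be the leaf containing $x$, and let $n_\ell$ be the number of estimation points in a set $\ell$. The prediction is

$$T(x)=\sum_{i=1}^sS_i(x)Y_i,\qquad S_i(x)=\frac{1\{i\in\mathcal I,\ X_i\in\ell(x)\}}{n_{\ell(x)}}.$$

The rule is measurable and treats the observations symmetrically, as can be ensured by first permuting them at random. It may change with $N$.

Put $\widetilde T=\mathbb E_\xi T$. The forest $\mathcal{MF}(x)$ is the average of $\widetilde T(x)$ over all subsamples of size $s$. Suppressing $x$, define

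$$h(A_1)=\mathbb E(T\mid A_1)-\mathbb ET,\qquad\dot T=\sum_{i=1}^sh(A_i),\qquad\Sigma=\frac sN\mathbb V(\dot T),$$

$$R(x)=\operatorname{tr}\big(\mathbb V(\dot T)^{-1}\mathbb V(\widetilde T)\big),$$

with $R(x)=\infty$ if the inverse does not exist.

The decomposition of Hoeffding (1948) writes $\widetilde T-\mathbb ET=\sum_Sh_S$ as a sum of uncorrelated terms indexed by nonempty sets of observations, with $\mathbb V(h_S)=\Gamma_{|S|}$. For the forest it gives

$$\mathcal{MF}-\mathbb E\mathcal{MF}=\sum_{S\subseteq\{1,\dots,N\},\ 1\le|S|\le s}c_{|S|}h_S,\qquad c_j=\binom sj\Big/\binom Nj\le\Big(\frac sN\Big)^j.\tag{5.1}$$

Hence the terms of order at least $r$ in (5.1) have total covariance

$$\sum_{j\ge r}c_j\binom sj\Gamma_j\preceq\Big(\frac sN\Big)^r\mathbb V(\widetilde T).\tag{5.2}$$

Let $\mathcal{MF}_i$ be the average of $\widetilde T$ over the subsamples that contain $i$. The infinitesimal jackknife is

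$$\widehat\Sigma=\frac{s^2}{N^2}\sum_{i=1}^N(\mathcal{MF}_i-\mathcal{MF})(\mathcal{MF}_i-\mathcal{MF})^\top.$$

## 6. Large Sample Properties

### 6.1. Assumptions

The first two assumptions are in force throughout.

**Assumption 6.1 (Honesty).** *The partition is a function of $\xi$, of $X_1,\dots,X_s$, and of the outcomes $Y_i$ with $i\notin\mathcal I$.*

The case $n<s$ is the double-sample tree of Wager and Athey (2018). The case $n=s$ covers splits based on covariates. It also covers splits that use the outcomes of a separate training sample in any way: one conditions on that sample, and all our bounds are uniform over splitting rules.

**Assumption 6.2 (Small Leaves).** *Every leaf contains an estimation point. If a leaf contains more than $k$ estimation points, they all coincide.*

The exception is needed because no cut separates tied points. The next assumption is used only for double-sample trees and for centering.

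**Assumption 6.3 (Lipschitz Mean and Regular Random Splits).** *The law $P$ is carried by $[0,1]^p$, and $\mu$ is $K_\mu$-Lipschitz there. There are constants $\alpha\in(0,1/2]$ and $\pi\in(0,1]$ such that the tree is grown from $[0,1]^p$ by finitely many steps of the following form.*

1. *A coordinate $j$ is drawn for the current cell. Given the subsample, $\mathcal I$ and the construction so far, each coordinate has probability at least $\pi/p$.*
2. *The cell is divided along coordinate $j$ into at most three intervals. Each piece either holds at most a fraction $1-\alpha$ of the cell's estimation points, or has estimation points that all share their $j$th coordinate.*

The usual $\alpha$-regular random-split trees are of this form. Allowing three pieces makes a step feasible for any data: separate the points below, at and above a sample median, and merge empty pieces with the middle one.

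We consider two kinds of data generating process. Neither restricts $P$.

**Assumption 6.4 (Fixed Distribution).** *The law of $(X,Y)$ and the number $k$ are fixed. Moreover, $\mathbb E|Y|^{2+\delta}<\infty$ for some $\delta>0$, and $\Omega(X)$ is positive definite almost surely.*

**Assumption 6.5 (Growing Dimensions).** *The law of $(X,Y)$ may depend on $N$. For fixed $\delta,\lambda>0$, we have $\Omega(X)\succeq\lambda I_M$ almost surely, $p=o(\log N)$, and $\max(k,M,\mathbb E|Y|^{2+\delta})\le N^{o(1)}$.*

Some nonsingularity condition is implicit in (1.1), since $\mathbb V(\dot T)$ is singular when two outcomes coincide.

### 6.2. Variance Bounds and Asymptotic Normality

For a finite set $Q\subset\mathbb R^p$, let $\operatorname{Vis}_Q(x)$ be the set of points $y$ such that the closed box spanned by $x$ and $y$ misses $Q$. Put $\Lambda_{p,L}=\binom{L+p-1}{p-1}$.

**Lemma 6.1.** *Let $\nu$ be a Borel measure on $\mathbb R^p$ of total mass $m\le2^L$, where $L\ge0$ is an integer. There is a set $Q$ of at most $m\Lambda_{p,L}$ points such that $\nu(\operatorname{Vis}_Q(x))\le\Lambda_{p,L}$ for every $x$.*

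*Proof.* See Appendix 8.1. ■

A leaf that misses $Q$ draws its observations from a small deterministic set. At most $|Q|$ leaves meet $Q$, and we must show that they contain few test points. Define

$$\Lambda=\Lambda_{p,\lceil\log_2n\rceil},\qquad\kappa_0=42\,p\log n,\qquad\kappa=2k+(2p+1)\kappa_0.$$

Large atoms have their own variance scale. Let

$$H=\{x:nP(\{x\})>2k+\kappa_0\},\qquad a(x)=\begin{cases}1/\big(nP(\{x\})\big),&x\in H,\\1,&x\notin H.\end{cases}$$

Thus $1/n\le a(x)\le1$. For measurable $f:\mathbb R^M\to\mathbb R^M$, put $T_f=\sum_iS_if(Y_i)$, with unchanged weights, and $h_f(A_1)=\mathbb E(T_f\mid A_1)-\mathbb ET_f$.

**Lemma 6.2.** *If $\mathbb E|f(Y)|^2<\infty$, then*

$$\int\frac{\operatorname{tr}\mathbb V(T_f(x))}{a(x)}\,dP(x)\le C\kappa_0\,\mathbb E|f(Y)|^2.$$

*If $|f|\le\tau$, then $|h_f(A_1)|\le8\tau a(x)$ almost surely, for every $x$.*

*Proof.* See Appendix 8.2. ■

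For the lower bound, fix $\lambda>0$ and let $W$ be the set where the smallest eigenvalue of $\Omega$ is less than $\lambda$. Let $\omega$ be the expected $P$-measure of the union of the leaves that have an estimation point in $W$. Put

$$b(x)^2=\mathbb E\Big|\sum_iS_i(x)\mu(X_i)-\mu(x)\Big|^2.$$

**Lemma 6.3.** *Let $0<\epsilon<1$. For all $x$ outside a set of $P$-measure at most $\epsilon+4\omega$, and all unit vectors $v$,*

$$\big(v^\top\mathbb V(\dot T)v\big)^{1/2}\ge\Big(\frac{\lambda\epsilon\,a(x)}{32\,\kappa\Lambda^2}\Big)^{1/2}-b(x)\,1\{n<s\}.$$

*Proof.* See Appendix 8.3. ■

The two error terms can also be controlled without a density.

**Lemma 6.4.** *(i) If $p$ and $k$ are fixed, $n\to\infty$ and $P(W)\to0$, then $\omega\to0$.*

*(ii) Under Assumption 6.3, with $\gamma=-\log_3(1-\alpha\pi/p)$,*

$$\int\frac{b(x)^2}{a(x)}\,dP(x)\le3pK_\mu^2\,\kappa\,n^{-\gamma}.$$

*Proof.* See Appendix 8.4. ■

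**Theorem 6.5.** *Let $n=s$ and $\Omega(X)\succeq\lambda I_M$ almost surely. For every covariate law $P$ and every $\epsilon\in(0,1)$,*

$$R(x)\le C\,p\log s\,\big(k+p^2\log s\big)\binom{\lceil\log_2s\rceil+p-1}{p-1}^{2}\,\frac{\mathbb E|Y|^2}{\lambda\epsilon^2}$$

*for all $x$ outside a set of $P$-measure at most $\epsilon$.*

*Proof.* Here $\omega=0$. Lemma 6.3 gives $\mathbb V(\dot T)\succeq\lambda\epsilon a(x)I_M/(64\kappa\Lambda^2)$ outside a set of measure $\epsilon/2$. Since $\mathbb V(\widetilde T)\preceq\mathbb V(T)$, Lemma 6.2 and Markov's inequality give $\operatorname{tr}\mathbb V(\widetilde T)\le C\kappa_0a(x)\mathbb E|Y|^2/\epsilon$ outside another such set. The factor $a(x)$ cancels in the ratio. ■

Take $\lambda$ fixed and $\mathbb E|Y|^2=O(M)$. For fixed $p$, $k$ and $M$, the theorem gives (1.1) in $P$-probability whenever $s(\log s)^{2p}=o(N)$. Moreover,

$$\Lambda\le\big(e(1+\lceil\log_2n\rceil/p)\big)^p=N^{o(1)}\quad\text{if }p=o(\log N).\tag{6.1}$$

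So for $s=\lfloor N^\beta\rfloor$ and $p=o(\log N)$, (1.1) holds in $P$-probability as soon as $kM\le N^{1-\beta-\eta}$ for some $\eta>0$. The exponent $1-\beta$ cannot be raised, because $\mathbb V(\dot T)\preceq\mathbb V(\widetilde T)$ forces $R(x)\ge M$.

For a random vector $Z\in\mathbb R^M$, let $d(Z)$ be the supremum of $|\mathbb P(Z\in\mathcal C)-\mathcal N(0,I_M)(\mathcal C)|$ over convex Borel sets $\mathcal C$. The following is our main result.

**Theorem 6.6.** *Let $s=\lfloor N^\beta\rfloor$ with $0<\beta<1$. Suppose that Assumptions 6.1 and 6.2 hold, together with one of the following:*

- *(a) $n=s$ and Assumption 6.4;*
- *(b) $n=s$ and Assumption 6.5;*
- *(c) $s/2\le n\le s$ and Assumptions 6.3 and 6.4.*

*Then there are deterministic sets $\mathcal X_N$ with $P(\mathcal X_N)\to1$ such that, uniformly over $x\in\mathcal X_N$:*

1. *$R(x)\le N^{o(1)}$, so that (1.1) holds;*
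2. *$d\big(\Sigma^{-1/2}(\mathcal{MF}(x)-\mathbb E\mathcal{MF}(x))\big)\to0$;*
3. *$\|\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I_M\|_{\mathrm{op}}\to0$ in probability.*

*In case (c), if $\beta>1/(1+\gamma)$, then $\mathbb E\mathcal{MF}(x)$ may be replaced by $\mu(x)$.*

*In case (b), if $P$ has a density on $[0,1]^p$ between $1/c_0$ and $c_0$ for a constant $c_0$, and $\sup_x\mathbb E(|Y|^{2+\delta}\mid X=x)\le N^{o(1)}$, then one may take $\mathcal X_N=[0,1]^p$.*

*Proof.* See Appendix 8.5. ■

The last assertion recovers, for $n=s$, the known conclusion at every point under a bounded density, now with growing $p$ and $M$.

**Remark 1.** For $\alpha\le0.2$, Wager and Athey (2018, Theorem 1) center the forest when $\beta>1/(1+\gamma')$, where $\gamma'=(\pi/p)\log(1-\alpha)/\log\alpha$. Since $\gamma'\le0.78\,\alpha\pi/p$ and $\gamma\ge0.91\,\alpha\pi/p$, our range of $\beta$ contains theirs.

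### 6.3. Sharpness

In both examples, $n=s=\lfloor N^\beta\rfloor$ and $k=M=1$. The outcome is bounded, $\Omega\equiv1$, and Assumptions 6.1 and 6.2 hold.

**Proposition 6.1.** *Let $1/2<\beta<1$. There are a fixed distribution with $p=3$, a sequence of splitting rules, and a set $\mathcal A$ with $P(\mathcal A)=1/2$, with the following property. For every $x\in\mathcal A$, along some subsequence, $(N/s)(\mathcal{MF}(x)-\mathbb E\mathcal{MF}(x))$ converges in law to a nonzero multiple of $\chi_1^2-1$.*

**Proposition 6.2.** *For every $\zeta>0$ there is $\beta_0<1$ with the following property. If $\beta_0<\beta<1$, $p\ge\zeta\log N$ and $P$ is uniform on $[0,1]^p$, then there are an outcome and splitting rules such that, at every sequence of test points in the cube, $(N/s)(\mathcal{MF}-\mathbb E\mathcal{MF})$ converges in law, up to a deterministic sign, to a nonzero multiple of $\chi^2_1-1$.*

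*Proofs.* See Appendix 8.6. ■

By convergence of types, no other centering or scaling gives a normal limit in these examples. Thus case (a) cannot be strengthened to convergence at $P$-almost every point. Likewise, $p=o(\log N)$ is the exact range of dimensions in which case (b) holds for all $\beta<1$.

### 6.4. Inference

In the setting of Section 4.2, apply (4.1) after averaging the trees:

$$\widehat\theta^B=g^B(\mathcal{MF}),\qquad\widehat\sigma_B^2=\nabla g^B(\mathcal{MF})^\top\,\widehat\Sigma\,\nabla g^B(\mathcal{MF}).$$

These may be defined arbitrarily where $g^B$ is undefined or not differentiable.

**Proposition 6.3.** *Fix the distribution and $k$. Let Assumptions 6.1–6.3 hold, with $s=\lfloor N^\beta\rfloor$ and $1/(1+\gamma)<\beta<1$. Suppose that, almost surely, $0<e(X)<1$, $\Delta(X)\ne0$, and $O$ has positive variance given $X$ in each treatment group. Then for $B\in\{L,U\}$,*

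$$d\big((\widehat\theta^B(x)-\theta^B(x))/\widehat\sigma_B(x)\big)\to0$$

*uniformly over sets of test points whose $P$-measure tends to one.*

*Proof.* See Appendix 8.7. ■

The usual normal interval for each bound is therefore asymptotically valid at typical points. The user need not know whether the covariates are discrete, continuous, mixed or singular.

## 7. Conclusion and Future Directions

For honest axis-aligned forests with small leaves, the density condition can be dropped from the central limit theorem at the cost of a vanishing set of test points. The reason is that the leaves of one tree are disjoint, so few of them can meet a small blocking set.

Three questions are left unanswered here: the best power of $\log s$ in Theorem 6.5, how far Assumption 6.3 can be weakened for double-sample trees, and inference on the bounds where $\Delta(x)=0$.

## References

Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Applied Mathematics*, 47(3):207–217.

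Athey, S., Tibshirani, J., and Wager, S. (2019). Generalized random forests. *The Annals of Statistics*, 47(2):1148–1178.

Bentley, J. L. (1980). Multidimensional divide-and-conquer. *Communications of the ACM*, 23(4):214–229.

Bladt, M. and Lemvig, R. F. (2026). Random jump forests. arXiv:2610.32498.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Chazelle, B., Edelsbrunner, H., Guibas, L. J., Hershberger, J. E., Seidel, R., and Sharir, M. (1994). Selecting heavily covered points. *SIAM Journal on Computing*, 23(6):1138–1151.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19(3):293–325.

Khosravi, K., Lewis, G., and Syrgkanis, V. (2019). Non-parametric inference adaptive to intrinsic dimension. arXiv:1901.03719.

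Li, K. (2020). Asymptotic normality for multivariate random forest estimators. arXiv:2012.03486.

Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association*, 101(474):578–590.

Lugosi, G. and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *The Annals of Statistics*, 24(2):687–706.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *The American Economic Review*, 80(2):319–323.

Manski, C. F. and Pepper, J. V. (2000). Monotone instrumental variables: With an application to the returns to schooling. *Econometrica*, 68(4):997–1010.

Näf, J., Emmenegger, C., Bühlmann, P., and Meinshausen, N. (2023). Confidence and uncertainty assessment for distributional random forests. arXiv:2302.05761.

Nareklishvili, M. (2022). Adaptive estimation of partially identified treatment effects. Working paper, University of Oslo.

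Peng, W., Coleman, T., and Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. *Electronic Journal of Statistics*, 16(1):232–292.

Raič, M. (2019). A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli*, 25(4A):2824–2853.

Ritzwoller, D. M. and Syrgkanis, V. (2026). Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860.

Shi, Z., Bhattacharjee, C., Balasubramanian, K., and Polonik, W. (2024). Multivariate Gaussian approximation for random forest via region-based stabilization. arXiv:2403.09960.

Stone, C. J. (1977). Consistent nonparametric regression. *The Annals of Statistics*, 5(4):595–620.

Syrgkanis, V. and Zampetakis, M. (2020). Estimation and inference with trees and forests in high dimensions. arXiv:2007.03210.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113(523):1228–1242.

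## 8. Appendix

### 8.1. Lemma 6.1

*Proof.* We use induction on $p+L$. If $L=0$, take $Q=\emptyset$.

If $p=1$, let $Q$ consist of the points $\inf\{t:\nu((-\infty,t])\ge j\}$ for integers $1\le j<m$. Every component of $\mathbb R\setminus Q$ has mass at most one, and $\operatorname{Vis}_Q(x)$ is empty or is such a component.

Now let $p\ge2$ and $L\ge1$. Choose $c$ so that the restrictions $\nu_-$ and $\nu_+$ of $\nu$ to $\{y_1<c\}$ and $\{y_1>c\}$ each have mass at most $m/2$. The case $(p,L-1)$ gives sets $Q_-$ and $Q_+$ for these measures. The case $(p-1,L)$ gives a set $Q'$ for the projection of $\nu$ on the last $p-1$ coordinates. Put

$$Q=Q_-\cup Q_+\cup(\{c\}\times Q').$$

By Pascal's identity, $|Q|\le m\Lambda_{p,L-1}+m\Lambda_{p-1,L}=m\Lambda_{p,L}$.

Fix $x$ and let $y\in\operatorname{Vis}_Q(x)$. If $x$ and $y$ lie in the same open half-space, then $y\in\operatorname{Vis}_{Q_\pm}(x)$, with the sign determined by $x$. Such $y$ have mass at most $\Lambda_{p,L-1}$. Otherwise $c$ lies weakly between $x_1$ and $y_1$, so the box spanned by the projections of $x$ and $y$ misses $Q'$. Such $y$ have mass at most $\Lambda_{p-1,L}$. The two bounds add to $\Lambda_{p,L}$. ■

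### 8.2. Lemma 6.2

*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis (Anthony and Shawe-Taylor, 1993; Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets has at most $\mathcal S$ traces on any $2m$ points. Let $P_m$ be the empirical law of $m$ independent draws from $P$. With probability at least $1-\eta$, every set $U$ in the class satisfies

$$P(U)-P_m(U)\le2\sqrt{P(U)\log(4\mathcal S/\eta)/m},$$

and consequently

$$mP(U)\le2mP_m(U)+4\log(4\mathcal S/\eta).\tag{8.1}$$

Let $\mathcal E$ be the event that $nP(U)\le2n_U+\kappa_0$ for all boxes $U$. For any $i$, apply (8.1) to $m=n-1$ estimation points whose indices differ from $i$, with $\mathcal S\le(2n)^{2p}$ and $\eta=n^{-4}$. Since $1+4\log(4\mathcal S/\eta)\le\kappa_0$,

$$\mathbb P(\mathcal E^c\mid\xi,A_i)\le n^{-4}.\tag{8.2}$$

Three facts hold on $\mathcal E$.

- **(E1)** If $x\in H$, the estimation points in $\ell(x)$ are exactly those equal to $x$. Indeed, more than $k$ estimation points equal $x$, and Assumption 6.2 applies.
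- **(E2)** Every leaf has $nP(\ell\setminus H)\le\kappa$. This is immediate if $n_\ell\le k$. Otherwise all its estimation points equal some $z$. Then $\ell\setminus\{z\}$ is covered by $2p$ boxes without estimation points, and $nP(\{z\}\setminus H)\le2k+\kappa_0$.
- **(E3)** Every leaf has $nP(\ell)/n_\ell\le2+\kappa_0$.

Jensen's inequality gives $|T_f|^2\le\sum_iS_i|f(Y_i)|^2$. By (8.2) and (E3),

$$\mathbb E\big(|T_f(x)|^2;\mathcal E^c\big)\le n^{-3}\mathbb E|f(Y)|^2,\qquad\int\mathbb E\big(|T_f(x)|^2;\mathcal E\big)\,dP(x)\le(2+\kappa_0)\mathbb E|f(Y)|^2.$$

This bounds the integral over the complement of $H$.

Let $x\in H$ and $\mu_f=\mathbb E(f(Y)\mid X=x)$. Let $J$ be the number of estimation points equal to $x$. Define $T^0$ as the mean of $f(Y_i)$ over these points, with $T^0=\mu_f$ if $J=0$. By (E1), $T_f=T^0$ on $\mathcal E$.

A binomial variable $J'$ with parameters $m$ and $q$ satisfies $\mathbb E(1+J')^{-1}\le1/((m+1)q)$. Hence $\mathbb E(J^{-1};J>0)\le2a(x)$, and

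$$\mathbb E|T_f-\mu_f|^2\le\big(2a(x)+2n^{-4}\big)\,\mathbb E\big(|f(Y)|^2\mid X=x\big)+2n^{-3}\,\mathbb E|f(Y)|^2.$$

Divide by $a(x)\ge1/n$ and integrate over $H$. This proves the first claim.

The second claim is trivial for $x\notin H$. For $x\in H$, only observation 1 contributes to $\mathbb E(T^0-\mu_f\mid A_1)$. By the binomial bound with $m=n-1$, its contribution has norm at most $2\tau a(x)$. Also $|\mathbb E(T_f-T^0\mid A_1)|\le2\tau n^{-4}$ by (8.2). So $|\mathbb E(T_f\mid A_1)-\mu_f|\le4\tau a(x)$, and centering at most doubles this bound. ■

### 8.3. Lemma 6.3

*Proof.* Apply Lemma 6.1 to $\nu=mP$, with $m=\epsilon n/(4\kappa\Lambda)$ and $L=\lceil\log_2n\rceil$. We obtain a deterministic set $Q$ with

$$|Q|\le\frac{\epsilon n}{4\kappa},\qquad nP(\operatorname{Vis}_Q(x))\le\frac{4\kappa\Lambda^2}{\epsilon}.$$

Put $G_x=\operatorname{Vis}_Q(x)\setminus W$ for $x\notin H$, and $G_x=\{x\}\setminus W$ for $x\in H$. In both cases,

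$$nP(G_x)\le\frac{4\kappa\Lambda^2}{\epsilon\,a(x)}.\tag{8.3}$$

Let $F_x$ be the event that all estimation points of $\ell(x)$ lie in $G_x$. A leaf contains the box spanned by any two of its points. Together with (E1), this shows that on $\mathcal E$ the event $F_x$ can fail in only two ways: $\ell(x)$ has an estimation point in $W$, or $x\notin H$ and $\ell(x)$ meets $Q$. At most $|Q|$ leaves meet $Q$. By (E2) and Fubini's theorem,

$$\int\mathbb P(F_x^c\cap\mathcal E)\,dP(x)\le\omega+\frac{|Q|\kappa}{n}\le\omega+\frac\epsilon4.$$

By Markov's inequality, $\mathbb P(F_x^c\cap\mathcal E)\le1/4$ outside a set of measure $\epsilon+4\omega$. Fix such an $x$. Since $\mathbb P(\mathcal E^c)\le1/16$, we have $\mathbb P(F_x)\ge1/2$.

Let $w(y)=\mathbb E(S_1(x)\mid X_1=y,\,1\in\mathcal I)$. By symmetry,

$$n\int_{G_x}w\,dP=\mathbb E\sum_iS_i(x)1\{X_i\in G_x\}\ge\frac12.$$

Define $h_{\rm in}(A_1)=\mathbb E(T\mid A_1,1\in\mathcal I)-\mathbb ET$. When $1\in\mathcal I$, no weight depends on $Y_1$. Therefore $h_{\rm in}$ equals $w(X_1)(Y_1-\mu(X_1))$ plus a function of $X_1$, and these two parts are orthogonal. By the Cauchy–Schwarz inequality,

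$$n\,\mathbb E(v^\top h_{\rm in})^2\ge n\lambda\int_{G_x}w^2\,dP\ge\frac{\lambda}{4nP(G_x)}.\tag{8.4}$$

If $n=s$, then $h=h_{\rm in}$, and (8.3) and (8.4) prove the lemma.

If $n<s$, define $h_{\rm out}$ in the same way by conditioning on $1\notin\mathcal I$. Then $h=\frac nsh_{\rm in}+\frac{s-n}sh_{\rm out}$. Put $\bar\mu=\sum_iS_i\mu(X_i)$. For $j\notin\mathcal I$, honesty and symmetry give

$$\mathbb E(\bar\mu\mid A_j,\mathcal I)=\mathbb E(T\mid A_j,\mathcal I)=\mathbb ET+h_{\rm out}(A_j).$$

Given $\mathcal I$, the $h_{\rm out}(A_j)$ are thus $s-n$ mutually orthogonal projections of $\bar\mu-\mu(x)$. Hence $(s-n)\mathbb E|h_{\rm out}|^2\le b(x)^2$. The triangle inequality in $L^2$ now gives

$$\sqrt s\,\|v^\top h\|_2\ge\sqrt{n/s}\,\sqrt n\,\|v^\top h_{\rm in}\|_2-b(x).$$

Use $n/s\ge1/2$, (8.3) and (8.4) to conclude. ■

### 8.4. Lemma 6.4

*Proof of (i).* Let $\eta=\max(P(W),1/n)^{1/2}$ and $m=\lceil\eta n\rceil=o(n)$. With probability at least $1-\eta$, at most $m$ estimation points lie in $W$. On this event, the union $U$ in the definition of $\omega$ consists of at most $m$ leaves. It holds at most $km$ estimation points, since any of these leaves with more than $k$ points has all of them in $W$.

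Keep only the cuts that have a leaf of $U$ among the descendants on each side. There are fewer than $m$ of them, and they form a recursive partition that separates the leaves of $U$. Each such leaf can then be cut out of its cell with $2p$ further cuts. So $U$ is a union of cells of a recursive partition with $r=(2p+1)m$ cuts, where empty cells are allowed.

Consider the trace of such a union on $2n$ given points. The points on the lower side of a cut form an initial segment in the order of the cut coordinate, so they are determined by their number. The trace is therefore determined by the shape of the tree, the cut coordinates, the numbers of points in the $r+1$ cells, and the choice of cells. The number of traces is at most

$$4^rp^r\binom{2n+r}{r}2^{r+1}=e^{o(n)},$$

because $r=o(n)$. Applying (8.1) with failure probability $1/n$ gives $P(U)\le2km/n+o(1)=o(1)$ with probability tending to one. Hence $\omega\to0$.

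*Proof of (ii).* Note that $0<\gamma<1$. Fix a coordinate $j$, and call a cell *flat* if its estimation points share their $j$th coordinate. Let $u_\ell=1$ for a flat cell and $u_\ell=n_\ell$ otherwise. Let $d_\ell$ be the side length in direction $j$, and put $\phi(\ell)=u_\ell^{1-\gamma}d_\ell^2$. Follow the growth of the tree, but stop each branch at its first flat cell or leaf.

Consider a step at a cell $\ell$ that is not flat, so that $n_\ell\ge2$.

- If the step uses coordinate $j$, every piece has $u\le(1-\alpha)n_\ell$, and the squared side lengths sum to at most $d_\ell^2$. The values of $\phi$ then sum to at most $(1-\alpha)^{1-\gamma}\phi(\ell)\le3^\gamma(1-\alpha)\phi(\ell)$.
- If it uses another coordinate, concavity of $u\mapsto u^{1-\gamma}$ bounds the sum by $3^\gamma\phi(\ell)$.

The conditional expectation of the sum is thus at most $3^\gamma(1-\alpha\pi/p)\phi(\ell)=\phi(\ell)$. So the total of $\phi$ over the current cells is a nonnegative supermartingale. By Fatou's lemma, the stopped cells satisfy

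$$\mathbb E\sum_\ell d_\ell^2\le\mathbb E\sum_\ell\phi(\ell)\le n^{1-\gamma}.$$

Let $x$ lie in a stopped cell $\ell$. Every $i$ with $S_i(x)>0$ has $|X_{ij}-x_j|\le d_\ell$. Now work on $\mathcal E$. If $\ell$ is not flat, it is a leaf with at most $k$ estimation points, so $P(\ell)\le\kappa/n$. If $\ell$ is flat with common value $c$, the differences vanish unless $x_j\ne c$. That part of $\ell$ consists of two boxes without estimation points and has measure at most $2\kappa_0/n\le\kappa/n$. Summing over $j$ gives

$$\int b(x)^2\,dP(x)\le K_\mu^2\int\mathbb E\sum_iS_i(x)|X_i-x|^2\,dP(x)\le pK_\mu^2\big(\kappa n^{-\gamma}+n^{-4}\big).$$

For $x\in H$, (E1) gives $b(x)^2\le pK_\mu^2n^{-4}$, so $b(x)^2/a(x)\le pK_\mu^2n^{-3}$. Adding the two bounds proves (ii). ■

### 8.5. Theorem 6.6

*Proof.* **The sets $\mathcal X_N$.** Let $\tau=N^{(1-\beta)/4}$, $f'(y)=y1\{|y|\le\tau\}$ and $f''(y)=y-f'(y)$. Then $\mathbb E|f''(Y)|^2\le\tau^{-\delta}N^{o(1)}$.

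Take $\epsilon=1/\log N$. In cases (a) and (c), take $\lambda=1/\log N$, so that $P(W)\to0$ and hence $\omega\to0$ by Lemma 6.4(i). In case (b), $\omega=0$. In all cases $\kappa\Lambda=N^{o(1)}$ by (6.1).

In case (c), Lemma 6.4(ii) and Markov's inequality give

$$b(x)^2\le a(x)\,N^{-\beta\gamma+o(1)}\tag{8.5}$$

outside a set of measure $\epsilon$. There the term $b(x)$ in Lemma 6.3 is negligible. Lemmas 6.2 and 6.3 and Markov's inequality now provide $t=N^{o(1)}$ and sets $\mathcal X_N$ with $P(\mathcal X_N)\to1$ on which, with $a=a(x)$,

$$\mathbb V(\dot T)\succeq\frac atI_M,\qquad\operatorname{tr}\mathbb V(T)\le at,\qquad\operatorname{tr}\mathbb V(T_{f''})\le at\,\tau^{-\delta}.\tag{8.6}$$

In case (c) we also require (8.5) on $\mathcal X_N$. From (8.6), $R(x)\le t^2$, which is assertion 1. All estimates below are uniform on $\mathcal X_N$.

**Normality.** Put $Z_i=\Gamma_1^{-1/2}h(A_i)$, where $\Gamma_1=\mathbb V(\dot T)/s$. Write $Z_i=Z_i'+Z_i''$ according to $h=h_{f'}+h_{f''}$. Lemma 6.2, (8.6) and the inequality $s\,\mathbb E|h_{f''}|^2\le\operatorname{tr}\mathbb V(T_{f''})$ give

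$$\frac{|Z_i'|}{\sqrt N}\le8\tau\sqrt{\frac{st}N}=N^{-(1-\beta)/4+o(1)},\qquad\mathbb E|Z_i''|^2\le t^2\tau^{-\delta}.\tag{8.7}$$

Let $\Xi=\mathbb V(Z_1')$. Since $\mathbb V(Z_1)=I_M$, the eigenvalues of $\Xi^{1/2}$ are within $\|Z_1''\|_2$ of one. Write

$$\Sigma^{-1/2}(\mathcal{MF}-\mathbb E\mathcal{MF})=V+V',\qquad V=N^{-1/2}\sum_i\Xi^{-1/2}Z_i'.$$

The first-order part of the left side is $N^{-1/2}\sum_iZ_i$. By (5.2) with $r=2$,

$$\|V'\|_2\le\sqrt{sR(x)/N}+(1+\sqrt M)\,\|Z_1''\|_2\le N^{-c}$$

for some $c>0$ and all large $N$.

Raič (2019, Theorem 1.1) proves that independent centered vectors $V_i\in\mathbb R^M$ with $\sum_i\mathbb V(V_i)=I_M$ satisfy $d(\sum_iV_i)\le(42M^{1/4}+16)\sum_i\mathbb E|V_i|^3$. With (8.7), this gives

$$d(V)\le CM^{5/4}N^{-(1-\beta)/4+o(1)}\to0.$$

By Theorem 1.2 of the same paper, the inner and outer shells of width $\eta$ of a convex set each have standard Gaussian measure at most $M^{1/4}\eta$. Therefore

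$$d(V+V')\le d(V)+M^{1/4}\eta+\eta^{-2}\,\mathbb E|V'|^2.$$

Taking $\eta=N^{-c/2}$ proves assertion 2.

**Variance estimation.** Let $|S|=j$. The coefficient of $h_S$ in $\mathcal{MF}_1$ is the probability that a random subsample contains $S$, given that it contains 1. Hence its coefficient in $\mathcal{MF}_1-\mathcal{MF}$ is

$$c_j\frac{N-s}{s}\quad\text{if }1\in S,\qquad-c_j\frac{j(N-s)}{s(N-j)}\quad\text{if }1\notin S.$$

The squares of the coefficients of order $j$ sum to

$$c_j\binom sj\frac{(N-s)^2}{s^2}\,\frac{j}{N-j}\le\binom sj\frac{jc_jN}{s^2}.$$

For $j\ge2$ and $s\le N/2$, we have $jc_j\le2(s/N)^2$. These orders therefore have total covariance at most $(2/N)\mathbb V(\widetilde T)$. After multiplication by $\Gamma_1^{-1/2}$, the first-order part is $(1-s/N)\big(Z_1-\frac1{N-1}\sum_{i\ne1}Z_i\big)$. Thus

$$\mathbb E\big|\Gamma_1^{-1/2}(\mathcal{MF}_1-\mathcal{MF})-Z_1\big|^2\le\frac{2s}NR(x)+M\Big(\frac{s^2}{N^2}+\frac1{N-1}\Big)\to0.$$

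Let $\mathbf D$ and $\mathbf Z$ be the $M\times N$ matrices with columns $N^{-1/2}\Gamma_1^{-1/2}(\mathcal{MF}_i-\mathcal{MF})$ and $N^{-1/2}Z_i'$. The last display and (8.7) give $\mathbb E\|\mathbf D-\mathbf Z\|_F^2\to0$ in the Frobenius norm. By (8.7) again,

$$\mathbb E\|\mathbf Z\mathbf Z^\top-\Xi\|_F^2\le\mathbb E|Z_1'|^4/N\to0.$$

Since $\|\Xi-I_M\|_{\rm op}\to0$ and $\mathbf D\mathbf D^\top=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$, assertion 3 follows.

**Centering.** Honesty gives $|\mathbb E\mathcal{MF}-\mu(x)|\le b(x)$. By (8.5) and (8.6),

$$\big|\Sigma^{-1/2}(\mathbb E\mathcal{MF}-\mu(x))\big|^2\le\frac{Nt}{sa}\,b(x)^2\le N^{1-\beta-\beta\gamma+o(1)}.$$

This tends to zero if $\beta>1/(1+\gamma)$.

**Bounded densities.** Here $H=\emptyset$ and $a\equiv1$, and it suffices to verify (8.6) at every $x\in[0,1]^p$. Honesty gives $\mathbb E|T_f|^2\le\sup_y\mathbb E(|f(Y)|^2\mid X=y)$, which yields both upper bounds.

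On $\mathcal E$, (E2) shows that $\ell(x)\cap[0,1]^p$ has volume at most $\upsilon=c_0\kappa/n$. It therefore lies in

$$G_x=\Big\{y\in[0,1]^p:\prod_j|y_j-x_j|\le\upsilon\Big\}.$$

For fixed $\vartheta\in(0,1)$, Markov's inequality applied to $\prod_j|y_j-x_j|^{\vartheta-1}$ gives $P(G_x)\le c_0\upsilon^{1-\vartheta}(2/\vartheta)^p$. So $nP(G_x)\le N^{\vartheta+o(1)}$ uniformly in $x$. As $\vartheta$ is arbitrary, $nP(G_x)\le N^{o(1)}$. The derivation of (8.4) applies to this $G_x$ and gives the lower bound in (8.6). ■

### 8.6. Propositions 6.1 and 6.2

Both constructions use the same switch. Let $\eta_i=\eta(X_i)$ be symmetric random signs, and put $K=\cos\big(s^{-1/2}\sum_{i\le s}\eta_i\big)$. Suppose that, for deterministic $q_0$ and $q_1$ with $|q_1|$ a positive constant,

$$\widetilde T=q_0+q_1K+\rho,\qquad\mathbb E\rho^2=o(s/N).\tag{8.8}$$

By (5.2) with $r=1$, the U-statistic with kernel $\rho$ has variance $o(s^2/N^2)$. The kernel $K$ is even in the signs, so it has no first-order term. Its second-order terms are $\psi_s\eta_i\eta_j$, where

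$$\psi_s=-\sin^2(s^{-1/2})\cos^{s-2}(s^{-1/2})\sim-e^{-1/2}/s.$$

Its higher orders contribute variance $O(s^3/N^3)$. Since $\sum_{i<j\le N}\eta_i\eta_j=\frac12\big((\sum_i\eta_i)^2-N\big)$, (5.1) and the classical central limit theorem give

$$\frac{N}{q_1s}(\mathcal{MF}-\mathbb E\mathcal{MF})\xrightarrow{d}-\tfrac12e^{-1/2}(\chi_1^2-1).$$

It remains to arrange (8.8). Below, $\varepsilon$ is an independent symmetric sign.

*Proof of Proposition 6.1.* Let $U$ and $U'$ be uniform on $[0,1]$ and let $J$ be uniform on $\{0,1\}$, all independent. Put

$$X=(U+2J,\ 1-U+2J,\ U'),\qquad Y=JU+\varepsilon,\qquad\eta=\operatorname{sign}(U'-1/2).$$

Let $\mathcal A=\{(u,1-u,u'):u,u'\in[0,1]\}$. Since $\sum_N1/(N\log N)=\infty$, there are intervals $[l_N,r_N]\subseteq[0,1]$ of length at most $1/(N\log N)$ that cover each point of $[0,1]$ infinitely often.

Divide the sample points with $J_i=1$ into a plus group ($U_i>1/2$) and a minus group. Call the subsample good if both groups are nonempty and no point has $J_i=0$ and $U_i\in[l_N,r_N]$.

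On a good subsample, choose the plus group with probability $(1+K)/2$ and the minus group otherwise. Pick $i^*$ uniformly from the chosen group. Almost surely, the box

$$[l_N,X_{i^*1}]\times[1-r_N,X_{i^*2}]\times\mathbb R$$

contains no sample point other than $X_{i^*}$. Cut along its four faces in turn, omitting any cut that has no sample point of the current cell on its outer side. This produces a leaf that contains the box and has $X_{i^*}$ as its only sample point. Split all other cells down to single points. On a subsample that is not good, use any symmetric covariate-based rule with single-point leaves.

Let $x=(u,1-u,u')$ with $u\in[l_N,r_N]$. On good subsamples,

$$\widetilde T(x)=\frac{1+K}2\,\bar Y_++\frac{1-K}2\,\bar Y_-,$$

where the group means estimate $3/4$ and $1/4$ with mean squared error $O(1/s)$. A subsample fails to be good with probability at most $2(3/4)^s+s/(N\log N)$. Therefore $\widetilde T=1/2+K/4+\rho$ with

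$$\mathbb E\rho^2=O\Big(\frac1s+\frac s{N\log N}\Big)=o(s/N),$$

because $\beta>1/2$. For each $x\in\mathcal A$, this holds along an infinite subsequence. ■

*Proof of Proposition 6.2.* Let $Y_i=X_{i1}+\varepsilon_i$ and $\eta_i=\operatorname{sign}(X_{i3}-1/2)$. Put

$$\zeta'=\min(\zeta,1)/3,\qquad\beta_0=1-\zeta'\log(4/3),\qquad r=\lfloor\zeta'\log N\rfloor,\qquad m=\lfloor\log_2(s/\log^2s)\rfloor.$$

For large $N$ we have $2r+3\le p$ and $r\le m$. Write $m=m_1+\dots+m_r$ with positive integers $m_j$. The tree is grown in three stages.

1. For each $j\le r$, a fair coin $\sigma_j$ selects coordinate $2j+2$ or $2j+3$, which is divided into $2^{m_j}$ equal intervals. The resulting grid cells have volume $2^{-m}$. Let $C_\sigma$ be the cell containing $x$.
2. With probability $(1+K)/2$, independently of $\sigma$, every grid cell is also cut at $1/2$ in coordinate 1.
3. Each cell is split into single-point leaves along coordinate 2, midway between consecutive sample points.

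Use this rule if all $2^{r+m+1}$ possible half-cells contain a sample point. Otherwise use any symmetric covariate-based rule with single-point leaves. The latter case has probability at most $2^{r+m+1}e^{-(\log s)^2/2}=O(N^{-2})$.

Let $\mu_-=1/2$. Let $\mu_+=1/4$ if $x_1\le1/2$, and $\mu_+=3/4$ otherwise. Let $T_+$ and $T_-$ be the predictions with and without the cut in stage 2, averaged over $\sigma$. For this definition only, an empty cell predicts $\mu_\pm$. Then

$$T_\pm-\mu_\pm=\sum_iw_i^\pm(Y_i-\mu_\pm),\qquad0\le w_i^\pm\le\mathbb P_\sigma(X_i\in C_\sigma).$$

Condition on all coordinates of the sample except the first. For $T_+$, condition also on the indicators $1\{X_{i1}\le1/2\}$. The weights are then fixed. The variables $Y_i-\mu_\pm$ with positive weight are independent and centered, with variance at most 2. With $\sigma'$ an independent copy of $\sigma$,

$$\mathbb E(T_\pm-\mu_\pm)^2\le2s\,\mathbb EP(C_\sigma\cap C_{\sigma'})=2s\,2^{-m}\prod_{j\le r}\frac{1+2^{-m_j}}2\le4(\log s)^2\Big(\frac34\Big)^r.$$

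The right side is $o(s/N)$ for $\beta>\beta_0$. Outside an event of probability $O(N^{-2})$, we have $\widetilde T=\frac{1+K}2T_++\frac{1-K}2T_-$. Hence (8.8) holds with $q_1=(\mu_+-\mu_-)/2=\pm1/8$. ■

### 8.7. Proposition 6.3

*Proof.* Suppose that $v_1D+v_2DO+v_3(1-D)O$ is constant given $X$. The variance conditions force $v_2=v_3=0$, and then $0<e(X)<1$ forces $v_1=0$. So $\Omega(X)$ is positive definite. As $Y$ is bounded, Theorem 6.6(c) applies with centering at $\mu(x)$.

Remove from $\mathcal X_N$ the points where $\min(e,1-e,|\Delta|)<1/\log N$. Their measure tends to zero. At the remaining points, $g^B$ is smooth on a ball of radius $N^{-o(1)}$ about $\mu(x)$, with first and second derivatives bounded by $N^{o(1)}$. Also $|\nabla g^B|\ge1$, since its derivative in $m_1$ is $1$ or $1/e$.

Put $v_N=a(x)s/N\le N^{\beta-1}$. By (8.6), the eigenvalues of $\Sigma$ lie in $[v_N/t,\,v_Nt]$. Thus $|\mathcal{MF}-\mu(x)|=O_{\mathbb P}(\sqrt{v_Nt})$, and

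$$\sigma_B^2:=\nabla g^B(\mu(x))^\top\,\Sigma\,\nabla g^B(\mu(x))\ge v_N/t.$$

The Taylor remainder in $\widehat\theta^B-\theta^B$ is $O_{\mathbb P}(v_NN^{o(1)})=o_{\mathbb P}(\sigma_B)$. Evaluating the gradient at $\mathcal{MF}$ instead of $\mu(x)$ changes $\widehat\sigma_B$ by a term of the same order. Assertion 3 of Theorem 6.6 then gives $\widehat\sigma_B/\sigma_B\to1$ in probability, and assertion 2 gives normality of the linear term. All bounds are uniform over the remaining test points. ■
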